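# The Price of Splitting a Budget in Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction market is budget additive if like-minded traders, each trading once, move prices exactly as a solo trader with their combined budget would. We ask how much more money such a crowd can need when additivity fails. Suppose that the belief and the opening prices lie at relative depth at least $\varepsilon$ in the outcome polytope. We show that a crowd with $s$ times the solo budget achieves at least a fraction $1-(1+s)^{-\varepsilon}$ of the solo trader's expected gain. It catches up entirely once $s$ exceeds a bound that depends only on $\varepsilon$ and the dimension. For complete markets with $n$ outcomes and $\varepsilon=1/(2n)$, the factor needed in the worst case over cost functions is $2^{\Theta(n)}$ for half of the gain, and $2^{2^{2^{\Theta(n)}}}$ for all of it. In contrast, if traders keep returning to revise their positions, the loss vanishes in the limit, provided that the belief is interior and prices stay in the affine hull of the outcomes.

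## 1 INTRODUCTION

A prediction market lets people stake money on an uncertain event, say which of $n$ teams will win a tournament, and reports the resulting prices as a forecast. A trader who knows better than the market corrects the forecast, but only as far as her budget allows. The designer hopes that many small traders with the same information can do the work of one large trader.

Devanur, Dudík, Huang and Pennock [7] formalized this hope as *budget additivity*. They proved it under an acute angles condition, which covers the logarithmic market scoring rule (LMSR) [10] on a complete market. They also showed that it fails for the quadratic cost on an obtuse triangle. In that example the crowd falls only slightly short, and a little more money would close the gap.

We ask whether a little more money always suffices. The *price of splitting* is the factor by which a crowd's total budget must exceed a solo trader's to guarantee a forecast that is at least as good, as measured by the market's Bregman divergence from the shared belief. It is not evident that this factor has any bound independent of the cost function. Each trader buys what is best for herself, and later traders may have to pay to undo her purchase.

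Our main result is that such a bound exists and is triply exponential. The upper bound holds for every cost function and every set of securities, as long as the belief and the opening prices keep away from the boundary of the outcome polytope. For a complete market with $n$ outcomes, in which the belief and the opening prices give each outcome probability at least $1/(2n)$, we obtain the following.

| Goal of the crowd | Budget factor, worst case over cost functions |
|---|---|
| Half of the solo gain, trading once each | $2^{\Theta(n)}$ (Theorems 3.1 and 3.2) |
| All of the solo gain, trading once each | $2^{2^{2^{\Theta(n)}}}$ (Theorems 5.1 and 5.2) |
| All of the solo gain in the limit, trading in rounds at coherent prices | $1$ (Theorem 6.1) |

The cost functions in the lower bounds are built for the purpose. They nevertheless come from the standard construction of Abernethy, Chen and Wortman Vaughan [1], with bounded loss and no arbitrage, so those requirements give a designer almost no protection. The second row of the table concerns exact recovery, since the error left after so much spending is tiny. The first row shows that a large error can also survive an exponentially richer crowd.

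**Proof overview and techniques.** A budget-constrained trade is a steepest descent step in an asymmetric norm determined by the outcomes and the belief. The solo trader pays for the distance to her target, whereas the crowd pays for the length of its path.

In Euclidean space a steepest descent path never moves away from its target, so a bound on its length in terms of its diameter would finish the proof. Here the path can move away, and the main issue is how far. We show that every stretch of the path cuts off one of its own points by a margin proportional to its length. Cuts made at well-separated scales occur in well-separated directions as seen from the target. This bounds the *number of scales* that the path crosses by a double exponential.

For the lower bound, we place a very long curve on a cone with its apex at the target, so that each unit of length along the curve multiplies the distance from the target. We then turn the curve into exactly optimal trades by duplicating each security a constant number of times.

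**Other related work.** The budget constraint is that of Fortnow and Sami [8]. Abernethy et al. [2] consider budget-limited trades in exponential family markets. Nueve and Waggoner [14] design a different market whose traders perform steepest descent, and study budgets in it experimentally. Frongillo and Reid [9] analyze repeated trade among risk-averse agents as coordinate descent, and Section 6 uses a limit-point argument that is standard for such methods. We know of no earlier general bound on the failure of budget additivity.

Manselli and Pucci [12] bounded the length of Euclidean steepest descent curves using mean width; see also [5]. Our potential is a modification of theirs. Argue et al. [4] deduced that the greedy algorithm for chasing nested convex sets is $O(d^{(d+1)/2})$-competitive in Euclidean space. Corollary 5.4 shows that over all norms the worst case is triply exponential. Separating thin from thick directions and inducting on dimension, as we do, also appears in [4].

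Stepanov and Teplitskaya [17] bounded the length of self-contracted curves in any finite-dimensional norm. Their theorem does not apply here, because non-Euclidean descent need not be self-contracted [15] and can move away from the minimizer [16]. Daniilidis, Deville and Durand-Cartagena [6] used helices to build long curves under a weaker cone condition. Finally, the proof of Theorem 3.1 follows a pattern from the analysis of boosting [13].

## 2 PRELIMINARIES

**Securities, costs and utilities.** We use the model of [7]. The outcomes form a finite set $\Omega\subseteq\mathbb R^n$ of payoff vectors. The polytope $\mathcal M=\operatorname{conv}\Omega$ has dimension $d\ge1$, and $V$ is the linear space parallel to $\operatorname{aff}\mathcal M$. In the *complete market*, $\Omega$ is the standard basis. In the *hypercube market*, $\Omega=\{0,1\}^n$.

A *cost function* is a differentiable convex function $C:\mathbb R^n\to\mathbb R$ whose conjugate $C^*$ is finite on $\mathcal M$. The prices in state $q$ are $p(q)=\nabla C(q)$. Moving the state from $q$ to $q'$ yields
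$$U(q',\omega;q)=(q'-q)\cdot\omega-C(q')+C(q),$$
an affine function of $\omega$. The divergence $D(q,\nu)=C(q)+C^*(\nu)-q\cdot\nu$ is non-negative, and vanishes exactly when $p(q)=\nu$.

All traders share a belief $\mu\in\mathcal M$, and we write $f(q)=D(q,\mu)$. Then $\nabla f=p-\mu$ and $U(q',\mu;q)=f(q)-f(q')$. Thus expected gain equals the improvement in the forecast.

**Budgets and crowds.** Let $\hat Q(B;q)$ be the set of states $q'$ that maximize $U(q',\mu;q)$ subject to $U(q',\omega;q)\ge-B$ for all $\omega\in\Omega$. All states in $\hat Q(B;q)$ have the same prices [7, Theorem 2.2].

**Definition 2.1.** A *comparison* consists of a market, a belief $\mu$, an opening state $q_0$ with $p(q_0)\ne\mu$, and

- a *solo trade* $q^*\in\hat Q(B;q_0)$, where $B>0$;
- a *crowd* of trades $q_k\in\hat Q(B_k;q_{k-1})$, where $B_k>0$ and $k=1,\dots,m$.

Its *overhead* and *share* are
$$s=\frac{B_1+\dots+B_m}{B},\qquad \text{share}=\frac{f(q_0)-f(q_m)}{f(q_0)-f(q^*)}.$$
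The *price of splitting* for a family of comparisons is the supremum of the overhead over those with share less than one.

The denominator of the share is positive, since a small move in the direction $\mu-p(q_0)$ is affordable and profitable.

For $0<\varepsilon\le1/2$, let
$$\mathcal M_\varepsilon=\{\nu:\ \nu\in\varepsilon y+(1-\varepsilon)\mathcal M\text{ for every }y\in\mathcal M\}.$$
In the complete market this means that all probabilities are at least $\varepsilon$. In the hypercube market, $\mathcal M_\varepsilon=[\varepsilon,1-\varepsilon]^n$. A comparison is *$\varepsilon$-interior* if $\mu,p(q_0)\in\mathcal M_\varepsilon$. Nothing is assumed about later prices.

**Optimal trades.** We need a version of the KKT lemma of [7] in which the trader may already hold securities. Her *wealth* is an affine function $w$ that is non-negative on $\mathcal M$. A cash budget is a constant wealth.

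**Lemma 2.2.** *Let $w'=w+U(q',\cdot\,;q)$. If $q'$ maximizes $w'(\mu)$ subject to $w'\ge0$ on $\Omega$, then there are $\lambda\in[0,1]$ and $x\in\mathcal M$ with*
$$p(q')=(1-\lambda)\mu+\lambda x,\qquad \lambda w'(x)=0. \tag{2.1}$$
*Conversely, a feasible $q'$ that satisfies (2.1) with $\lambda<1$ is a maximizer.*

**Constructing cost functions.** Our examples are specified by finitely many states. The next lemma and the previous one are proved in Appendix A.

**Lemma 2.3.** *Consider the complete or the hypercube market. Suppose that finitely many triples $(q_k,f_k,\nu_k)\in\mathbb R^n\times\mathbb R\times\operatorname{ri}\mathcal M$ satisfy*
$$f_l>f_k+(\nu_k-\mu)\cdot(q_l-q_k)\qquad\text{for all }l\ne k. \tag{2.2}$$
*Then there is a cost function with $C(q_k)-\mu\cdot q_k=f_k$ and $p^{-1}(\nu_k)=q_k+V^\perp$ for all $k$. Its conjugate has domain $\mathcal M$ and is continuous and strictly convex there.*

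For these cost functions, shifts along $V^\perp$ affect neither prices nor utilities. Since optimal prices are unique, our examples do not depend on how traders break ties.

## 3 CATCHING UP IN PART

Define the *exposure* of a bundle $u$ as its expected payoff minus its worst payoff:
$$\|u\|_\mu=\max_{y\in\mathcal M}u\cdot(\mu-y).$$
This function is non-negative and sublinear. Suppose that $\mu\in\mathcal M_\varepsilon$, and put $\kappa=(1-\varepsilon)/\varepsilon\ge1$. For each $y\in\mathcal M$ there is $y'\in\mathcal M$ with $y-\mu=\kappa(\mu-y')$, so
$$\|-u\|_\mu\le\kappa\|u\|_\mu. \tag{3.1}$$

Consider an $\varepsilon$-interior comparison with share less than one. Let $u_k=q_k-q_{k-1}$. Since $f(q_k)\ge f(q_m)>f(q^*)\ge0$, no price $p(q_k)$ equals $\mu$. Lemma 2.2 gives $\lambda_k>0$ and a point $x_k\in\mathcal M$ at which trader $k$ loses her entire budget. With $g_k=\mu-x_k$, this means that
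$$g_k\cdot u_k=\|u_k\|_\mu=B_k+f(q_{k-1})-f(q_k)\ge B_k. \tag{3.2}$$
Moreover $\nabla f(q_k)=-\lambda_kg_k$, so
$$f(q_k)-f(q)\le\lambda_k\,g_k\cdot(q-q_k)\qquad\text{for all }q. \tag{3.3}$$

Let $W=\|q^*-q_0\|_\mu$. We have $\mu-p(q_0)\in(1-\varepsilon)(\mu-\mathcal M)$, so by convexity the solo gain is at most $(1-\varepsilon)W$. Also, $W$ is at most $B$ plus the solo gain. Hence
$$0<W\le B/\varepsilon. \tag{3.4}$$

**Theorem 3.1 (Guaranteed share).** *Every $\varepsilon$-interior comparison with overhead $s$ has share at least $1-(1+s)^{-\varepsilon}$.*

*Proof.* We may assume that the share is less than one. Put
$$E_k=f(q_k)-f(q^*)>0,\qquad W_k=W+\kappa\sum_{i\le k}\|u_i\|_\mu.$$
By (3.1)–(3.3),
$$E_k\le\lambda_kg_k\cdot(q^*-q_k)\le\lambda_k\|q^*-q_{k-1}\|_\mu\le\lambda_kW_{k-1},$$
and $E_{k-1}-E_k\ge\lambda_k\|u_k\|_\mu$. Bernoulli's inequality gives
$$\frac{E_{k-1}}{E_k}\ge1+\frac{\|u_k\|_\mu}{W_{k-1}}\ge\Bigl(\frac{W_k}{W_{k-1}}\Bigr)^{1/\kappa}.$$
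Multiplying over $k$, and using (3.2), (3.4) and Bernoulli's inequality again, we obtain
$$E_0/E_m\ge\bigl(1+(1-\varepsilon)s\bigr)^{1/\kappa}\ge(1+s)^\varepsilon.$$
The share equals $1-E_m/E_0$. ∎

So an overhead of $2^{1/\varepsilon}$ always secures half of the gain. This exponential cannot be avoided.

**Theorem 3.2.** *Let $n\ge7$ and $3\le k\le n-1$. The complete market with $n$ outcomes and uniform belief has, for some cost function, a $\frac1{2n}$-interior comparison with overhead at least $2^{k-3}/n$ and share less than $3k/n$.*

*Proof.* Name the outcomes $e_0,\dots,e_{n-1}$ and let $\rho=1-3/n$. For $2\le j\le n-1$, set
$$q_j=e_0+\sum_{i=1}^j2^{i-1}e_i,\qquad \nu_j=\mu+2^{1-j}\rho^j(e_{j-1}-\mu),\qquad f_j=(\nu_j-\mu)\cdot q_j.$$
Each $\nu_j$ lies in $\mathcal M_{1/(2n)}$. The coordinates of $q_j$ sum to $2^j$. Hence $(\nu_l-\mu)\cdot q_j$ is negative for $l\ge j+2$, and
$$(\nu_l-\mu)\cdot q_j=\tfrac12\rho^l\bigl(1-2^{j-l+2}/n\bigr)\qquad\text{for }l\le j+1.$$
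For fixed $j$, the unique maximum is at $l=j$. Indeed, $\rho(1-2/n)<1-4/n$ because $n>6$, and for integers $i\ge1$,
$$\rho^i(1-4/n)\ge1-(3i+4)/n>1-2^{i+2}/n.$$
This proves (2.2). It remains true when we add the triple $(0,f^*,\mu)$ with $f^*>0$ small. Take $C$ from Lemma 2.3.

Open the market at $q_2$. The bundle $-q_2$ has exposure at most $2$ and positive expected gain. So a solo budget of $2$ reaches the state $0$, where prices equal $\mu$.

For $j=3,\dots,k$, give a trader the budget
$$C(q_j)-C(q_{j-1})\ge\nu_{j-1}\cdot2^{j-1}e_j\ge2^{j-2}/n.$$
Moving from $q_{j-1}$ to $q_j$ leaves her with wealth $\omega\mapsto2^{j-1}e_j\cdot\omega$. This is non-negative and vanishes at $e_{j-1}$, so the trade is optimal by Lemma 2.2.

The overhead is at least $2^{k-3}/n$. As $f^*\to0$, the share $(f_2-f_k)/(f_2-f^*)$ tends to $1-\rho^{k-2}<3k/n$. ∎

Taking $k=\lfloor n/6\rfloor$ shows that, for $n\ge18$, an overhead of at least $2^{n/6-4}/n$ can fail to secure half of the gain. An overhead of $4^n$ always secures it.

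## 4 DESCENT PATHS

Theorem 3.1 never gives a share of one. For that we must bound the length of the crowd's path, and we now isolate the geometry involved. Write $|\cdot|$ for the Euclidean norm. Fix $\delta\in(0,1]$ and set
$$c_j=(\delta/100)^{10^j}\qquad(j\ge0).$$

**Definition 4.1.** Let $\gamma$ be a continuous path in a Euclidean space, defined on an interval of *duration* $L>0$. Suppose that it has finitely many affine pieces and speed at most one. Let $g$ be a vector function with $|g|\le1$ that is constant on each piece. Pieces are half-open on the right, and $\gamma'$ denotes the right derivative. For $\tau\ge0$, the pair $(\gamma,g)$ is a *$\tau$-descent* if
$$g(t)\cdot\gamma'(t)\ge\delta-\tau,\qquad g(t)\cdot\bigl(\gamma(t')-\gamma(t)\bigr)\ge-\tau(t'-t)\quad\text{for }t'\ge t.$$
A *descent* is a $0$-descent. A point $z$ is a *target* of a descent if $g(t)\cdot(z-\gamma(t))\ge0$ for all $t$.

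Thus a descent is always entering a half-space that contains its entire future and its target. The next lemma says that one of these half-spaces misses part of the path by a definite margin. It is proved in Appendix B, where positive $\tau$ is needed for the induction.

**Lemma 4.2 (Deep cuts).** *For every descent of duration $L$ in $\mathbb R^d$, there are times $r$ and $t$ with*
$$g(r)\cdot\bigl(\gamma(r)-\gamma(t)\bigr)\ge c_dL/2.$$

**Proposition 4.3.** *A descent on $[0,L]$ in $\mathbb R^d$ with target $z$ satisfies*
$$L\le\exp\bigl(c_d^{-3d}\bigr)\,|z-\gamma(0)|.$$

*Proof.* Translate so that $z=0$. Put $A=|\gamma(0)|$ and $c=c_d/2$.

Let $T>0$ satisfy $A\le T\le L/2$. On $[T,2T]$ we have $|\gamma|\le3T$. Apply Lemma 4.2 on this interval to obtain $r$ and $t$, and let $y_T=\gamma(t)/T$. Since $0$ is a target, $g(r)\cdot\gamma(r)\le0$. Hence
$$|y_T|\le3,\qquad g(r)\cdot y_T\le-c.$$
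If $6T/c\le T'\le L/2$, then the point $T'y_{T'}$ is visited after time $r$, so
$$g(r)\cdot y_{T'}\ge g(r)\cdot\gamma(r)/T'\ge-c/2.$$
It follows that $|y_T-y_{T'}|\ge c/2$.

By comparing volumes, a ball of radius $3$ contains at most $P=(13/c)^d$ points at mutual distance at least $c/2$. So at most $P$ of the scales $(L/2)(c/6)^i$, $i\ge0$, are at least $A$. This gives $L\le2(6/c)^PA$. Finally,
$$\ln\bigl(2(6/c)^P\bigr)\le(26/c_d)^d\ln(24/c_d)\le c_d^{-3d}.\qquad∎$$

## 5 CATCHING UP IN FULL

We now state the main results. We have not tried to optimize the constants.

**Theorem 5.1 (Universal upper bound).** *For any cost function and any outcome polytope of dimension $d$, every $\varepsilon$-interior comparison with overhead greater than*
$$K(d,\varepsilon)=\exp\Bigl((100d/\varepsilon)^{4d\cdot10^d}\Bigr)$$
*has share at least one. In particular, if the solo trader moves the prices to $\mu$, then so does such a crowd.*

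**Theorem 5.2 (Lower bound).** *Let $n\ge8000$ and $r=\lfloor n/4000\rfloor-1$. Consider the complete market in $\mathbb R^n$ with $\alpha=1/n$, or the hypercube market with $\alpha=1/2$, and let $\mu=(\alpha,\dots,\alpha)$. For some cost function there is an $\frac\alpha2$-interior comparison in which the solo trader moves the prices to $\mu$, the crowd does not, and the overhead is at least $2^{2^{2^r}}$.*

Together they give the following.

**Corollary 5.3.** *Over all cost functions, the price of splitting is $2^{2^{2^{\Theta(n)}}}$ for $\frac1{2n}$-interior comparisons in the complete market, and also for $\frac14$-interior comparisons in the hypercube market.*

The proofs also apply outside markets. In *nested convex set chasing*, a player is shown non-empty compact convex sets $K_1\supseteq K_2\supseteq\cdots$ and must move into each in turn. The *greedy* player moves to a nearest point. Her *competitive ratio* is the worst ratio of her total movement to the distance from her starting point to the last set.

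**Corollary 5.4.** *The greedy competitive ratio is at most $2^{2^{2^{O(d)}}}$ in every $d$-dimensional normed space, and at least $2^{2^{2^{\Omega(d)}}}$ in $\ell_1^d$.*

### 5.1 Proof of Theorem 5.1

Suppose that the share is less than one, so that (3.2)–(3.4) hold. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. John's theorem [11] states that every $d$-dimensional origin-symmetric convex body has a linear image between $d^{-1/2}\mathbb B$ and $\mathbb B$. Let $J:V\to\mathbb R^d$ be such a map for $\mathcal M-\mathcal M$. Define the linear map $\pi:\mathbb R^n\to\mathbb R^d$ by $Jv\cdot\pi q=v\cdot q$ for all $v\in V$.

Since $\mu\in\mathcal M_\varepsilon$,
$$\varepsilon(\mathcal M-\mathcal M)\subseteq\mu-\mathcal M\subseteq\mathcal M-\mathcal M.$$
With $\delta=\varepsilon/d$, we therefore have $|Jg_k|\le1$ and $\delta|\pi u|\le\|u\|_\mu\le|\pi u|$ for all $u$.

Let $\gamma$ traverse the polygon $\pi q_0,\dots,\pi q_m$ at unit speed, and let $g=Jg_k$ on its $k$th edge. By (3.2), $g\cdot\gamma'\ge\delta$. By (3.3), $g_k\cdot(q-q_k)\ge0$ whenever $q$ is a later state or $q^*$. So $(\gamma,g)$ is a descent with target $\pi q^*$. Proposition 4.3 and (3.4) yield
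$$\sum_kB_k\le\sum_k|\pi u_k|\le\exp\bigl(c_d^{-3d}\bigr)\frac{B}{\delta\varepsilon}\le\exp\bigl(c_d^{-4d}\bigr)B=K(d,\varepsilon)B.\qquad∎$$

### 5.2 Proof of Theorem 5.2

We construct the states first and the cost function last. Set
$$a_j=2^{-j},\qquad \sigma_j=2^{-j-2-2^j},\qquad\sigma=\sigma_r.$$
Then $\sigma_0=1/8$. For $j\ge1$ we have $\sigma_j=\sigma_{j-1}^2/a_j$ and $\sigma_{j-1}\le a_j/4$.

**Part 1: A sequence with very slow drift.** We construct $y_k,g_k\in\mathbb R^{2r+1}$ for $k\ge0$, and a constant $A$, such that
$$\|y_{k+1}-y_k\|_1\le2,\qquad\|y_k\|_1\le\sigma k+A,\qquad\|g_k\|_\infty\le2, \tag{5.1}$$
$$g_k\cdot(y_l-y_k)\ge1/8\qquad\text{for }l>k. \tag{5.2}$$

Let $P_0=1$, and let each $P_j$ be a large multiple of $P_{j-1}$. Put $\beta_j=2\pi/P_j$ and
$$\psi_j(\theta)=\frac{a_j(1-\cos\beta_j\theta)+\sigma_{j-1}\sin\beta_j\theta}{\beta_j}.$$
We claim that, when $P_j$ is large enough,
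$$\sigma_j\theta+\psi_j(\theta)\ge\sigma_{j-1}\min\{\theta,P_{j-1}\}\qquad\text{for all }\theta\ge0. \tag{5.3}$$
If $\varphi=\beta_j\theta\le\pi$, then $\varphi-\sin\varphi\le\varphi^3/6\le3(1-\cos\varphi)$, so $\psi_j(\theta)\ge\sigma_{j-1}\theta$. If $\varphi\ge\pi$, we use
$$\beta_j\psi_j(\theta)\ge a_j-\sqrt{a_j^2+\sigma_{j-1}^2}\ge-\sigma_j/2.$$
The left side of (5.3) is then at least $(\pi-\frac12)\sigma_j/\beta_j$, which exceeds $\sigma_{j-1}P_{j-1}$ for large $P_j$. This proves the claim.

Let $F_j(\theta)=\sigma_j\theta+\sum_{i=1}^j\psi_i(\theta)$. Given a positive integer $\theta$, let $\theta'\in\{1,\dots,P_{j-1}\}$ be congruent to it modulo $P_{j-1}$. By (5.3) and periodicity, $F_j(\theta)\ge F_{j-1}(\theta')$. Since $F_0(\theta)=\theta/8$, induction gives $F_r\ge1/8$ on the positive integers.

Let the first coordinates of $y_k$ and $g_k$ be $\sigma k$ and $1$. For $j=1,\dots,r$, let their $j$th further pairs of coordinates be, respectively,
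$$\frac{a_j}{\beta_j}(\cos\beta_jk,\ \sin\beta_jk)\qquad\text{and}\qquad-(\cos\beta_jk,\ \sin\beta_jk)+\frac{\sigma_{j-1}}{a_j}(-\sin\beta_jk,\ \cos\beta_jk).$$
Then $g_k\cdot(y_l-y_k)=F_r(l-k)$, which proves (5.2). The first bound in (5.1) follows from $\sigma+2\sum_{j=1}^ra_j\le2$, and the other two are immediate.

**Part 2: Turning length into distance.** Choose an integer $N$ with $\sigma N\ge\max\{A,1\}$. Put $\eta=1/(\sigma N)\le1$ and $b_k=(1+\eta)^k$. For $0\le k\le N$, define vectors in $\mathbb R^{2r+2}$ by
$$X_k=b_k\,(y_k,\ 1/\eta),\qquad G_k=\bigl(g_k,\ -\eta(g_k\cdot y_k+\tfrac1{16})\bigr).$$
Then $G_k\cdot X_l=b_l\bigl(g_k\cdot(y_l-y_k)-\frac1{16}\bigr)$, so
$$G_k\cdot X_k=-b_k/16,\qquad G_k\cdot X_l\ge b_l/16\quad\text{for }l>k. \tag{5.4}$$
Since $\|y_k\|_1\le2/\eta$ for $k\le N$, (5.1) gives
$$\|G_k\|_\infty\le5,\qquad\|X_{k+1}-X_k\|_1\le2b_k+\eta b_k\cdot3/\eta=5b_k. \tag{5.5}$$
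The sequence starts with $\|X_0\|_\infty=1/\eta$. Its last coordinate grows from $1/\eta$ by the factor $b_N\ge2^{\eta N}=2^{1/\sigma}$.

**Part 3: Making every step a steepest step.** First we replace sales by purchases. In $\mathbb R^{4r+4}$, let $Y_0=(X_0,-X_0)/2$ and
$$Y_{k+1}=Y_k+\bigl((X_{k+1}-X_k)^+,\ (X_{k+1}-X_k)^-\bigr),\qquad H_k=(G_k,-G_k)/5,$$
where $v^\pm=\max\{\pm v,0\}$ coordinatewise. Then $H_k\cdot Y_l=G_k\cdot X_l/5$. By (5.4),
$$H_k\cdot(Y_l-Y_k)\ge b_l/80\quad\text{for }l>k,\qquad H_k\cdot(0-Y_k)=b_k/80. \tag{5.6}$$
By (5.5), the coordinate sums of $Y_k$ and $Y_{k+1}$ differ by at most $5b_k$.

Take $1000$ disjoint blocks of $4r+4$ coordinates in $\mathbb R^n$, numbered modulo $1000$. The remaining coordinates of $q_t$ and $h_t$ below are zero. Say that a block is *at level $k$* if it holds $Y_k$. In $q_0$ all blocks are at level $0$. For $t=1,\dots,T$, where $T=1000N$, obtain $q_t$ from $q_{t-1}$ by raising block $t$ one level. In $q_t$, every block is at level $k(t)$ or $k(t)+1$, where $k(t)=\lfloor t/1000\rfloor$.

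For $0\le t\le T$, let $h_t$ equal $+1$ throughout block $t$ and $-1$ throughout block $t-1$. On each of the other $998$ blocks, let it equal $H_k$, where $k$ is the level of that block in $q_t$. We claim:

- **(a)** $\|h_t\|_\infty=1$, and the coordinates of $h_t$ sum to zero.
- **(b)** The bundle $u_t=q_t-q_{t-1}$ is non-negative and non-zero, and $h_t=1$ on its support.
- **(c)** $h_t\cdot(q-q_t)>0$ for every $q\in\{q_{t+1},\dots,q_T,0\}$.
- **(d)** $\sum_t\|u_t\|_1\ge1000\cdot2^{1/\sigma}\|q_0\|_\infty$.

Claims (a) and (b) hold by construction. For (d), the sum is at least $1000(b_N-1)/\eta$, while $\|q_0\|_\infty=1/(2\eta)$.

For (c), first let $q=q_{t'}$ with $t<t'<t+999$. Blocks $t$ and $t-1$ have not moved. Some other block has, and each block that has moved contributes positively by (5.6).

If $t'\ge t+999$, all $998$ other blocks have moved, and each contributes at least $b_{k(t')}/80$. The coordinate sums of blocks $t$ and $t-1$ differ by at most $5b_{k(t')}$, both in $q_t$ and in $q_{t'}$. Hence
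$$h_t\cdot(q_{t'}-q_t)\ge(998/80-10)\,b_{k(t')}>0.$$
In the same way, $h_t\cdot(0-q_t)\ge(998/80-5)\,b_{k(t)}>0$.

**Part 4: The cost function and the budgets.** By (a), the point $x_t=\mu-\alpha h_t$ lies in $\mathcal M$ in both markets. By (b), $u_t\cdot x_t=0$. We seek prices
$$\nu_t=(1-\lambda_t)\mu+\lambda_tx_t=\mu-\lambda_t\alpha h_t$$
and values $f_t$ that satisfy (2.2). We find them by backward induction, as in revealed preference theory [3].

Begin with the triple $(q_{T+1},f_{T+1},\nu_{T+1})=(0,0,\mu)$. Given the triples with index $l>t$, choose $f_t$ larger than every $f_l+(\nu_l-\mu)\cdot(q_t-q_l)$. Then, using (c), choose $\lambda_t>0$ so large that
$$f_l>f_t-\lambda_t\alpha\,h_t\cdot(q_l-q_t)\qquad\text{for all }l>t.$$
At the end, multiply all $f_t$ and $\lambda_t$ by a common positive factor so that every $\lambda_t\le1/2$. This preserves (2.2) and puts every $\nu_t$ in $\mathcal M_{\alpha/2}$. Take $C$ from Lemma 2.3.

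Give trader $t$ the budget
$$B_t=C(q_t)-C(q_{t-1})\ge\nu_{t-1}\cdot u_t\ge\|u_t\|_1/(2n).$$
Buying $u_t$ leaves her with wealth $\omega\mapsto u_t\cdot\omega$, which is non-negative and vanishes at $x_t$. By Lemma 2.2, $q_t\in\hat Q(B_t;q_{t-1})$. The crowd ends at the prices $\nu_T\ne\mu$.

The bundle $-q_0$ has positive expected gain and exposure at most $n\|q_0\|_\infty$. So a solo trader with that budget moves the prices to $\mu$. By (d), the overhead is at least
$$500\cdot2^{1/\sigma}/n^2\ge2^{2^{2^r}}.$$
The last inequality holds because $1/\sigma-2^{2^r}\ge4(2^{r+2}-1)$ and $n<4000(r+2)$. ∎

### 5.3 Proof of Corollary 5.4

Suppose that the greedy player makes a non-zero move $u_k$ to a point $q_k\in K_k$. Separate $K_k$ from the open ball of radius $\|u_k\|$ about her previous position. This gives a functional $g_k$ of dual norm one with $g_k\cdot u_k=\|u_k\|$ and $g_k\cdot(q-q_k)\ge0$ on $K_k$. By John's theorem we may assume that $d^{-1/2}|u|\le\|u\|\le|u|$. Her path is then a descent with $\delta=d^{-1/2}$, and every point of the last set is a target. Proposition 4.3 gives the upper bound.

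For the lower bound, use the states from Section 5.2 with $n=d$, and let $K_t=\operatorname{conv}\{q_t,\dots,q_T,0\}$. By (a)–(c), every $q\in K_t$ other than $q_t$ satisfies
$$\|q-q_{t-1}\|_1\ge h_t\cdot(q-q_{t-1})>\|u_t\|_1.$$
So the greedy player follows $q_0,\dots,q_T$. The last set is within $\|q_0\|_1$ of her start, and (d) finishes the proof. ∎

## 6 TRADERS WHO RETURN

The losses above arise because a trader who has left cannot sell a position that later trades have made unattractive. We now let traders come back.

Traders $1,\dots,m$ start with cash budgets $B_i>0$ that sum to $B$. In each round, every trader trades once, in an arbitrary order. On her turn a trader maximizes her expected wealth, subject to her cumulative wealth being non-negative in every outcome.

**Theorem 6.1.** *Suppose that $\mu\in\operatorname{ri}\mathcal M$ and that $p(q)\in\operatorname{aff}\mathcal M$ for all $q$. Then, as the rounds continue, the prices converge to $p(q^*)$, where $q^*\in\hat Q(B;q_0)$.*

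The condition on $p$ holds whenever $\operatorname{dom}C^*=\mathcal M$ or $\mathcal M$ is full-dimensional.

*Proof.* Shifts along $V^\perp$ affect neither prices nor utilities, so we keep all states in $q_0+V$. In state $q$, the traders' wealths sum to $B+U(q,\cdot\,;q_0)$, whose value at $\mu$ is at most $B+f(q_0)$. Affine functions that are non-negative on $\mathcal M$ and bounded at a relative interior point form a bounded set. Hence feasible wealths and states stay in a compact set, and optimal trades exist.

The value of $f$ never increases, so the gain per trade tends to zero. The gain from $q$ to $q'$ can be written as
$$f(q)-f(q')=D(q,p(q'))+(\mu-p(q'))\cdot(q'-q).$$
In the notation of Lemma 2.2, the last term equals $\lambda\bigl(w'(\mu)-w(\mu)+w(x)\bigr)\ge0$. Therefore $D(q,p(q'))$ also tends to zero. By the same identity it is a continuous function of $(q,q')$.

From any infinite set of rounds, extract a subsequence with a fixed trading order along which all states, wealths and pairs $(\lambda_i,x_i)$ converge. By the previous paragraph, all the limit states of the round have the same prices $\nu$. Let $q$ be the last of these states, and let $w_i$ be the limit wealths at the end of the round. Then, for each $i$,
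$$\nu=(1-\lambda_i)\mu+\lambda_ix_i,\qquad\lambda_iw_i(x_i)=0.$$

Put $\theta=\max_i(1-\lambda_i)$, $w=\sum_iw_i$ and $w^*=B+U(q^*,\cdot\,;q_0)$. Since $p(q)=\nu$, the state $q$ maximizes $U(\cdot\,,\nu;q_0)$. Thus $w(\nu)\ge B>0$, and
$$\theta\,w^*(\mu)\le w^*(\nu)\le w(\nu)\le\theta\,w(\mu).$$
It follows that $\theta>0$ and $w(\mu)\ge w^*(\mu)$. As $w\ge0$ on $\Omega$, we conclude that $q\in\hat Q(B;q_0)$, and so $\nu=p(q^*)$. Every limit point of the prices is therefore $p(q^*)$. ∎

## A PROOFS OF LEMMAS 2.2 AND 2.3

*Proof of Lemma 2.2.* Write $\nu=p(q')$. The Fritz John conditions [11] give non-negative multipliers $a_0$ and $(a_\omega)$, summing to one, with
$$a_0(\mu-\nu)+\sum_\omega a_\omega(\omega-\nu)=0,\qquad a_\omega w'(\omega)=0.$$
Take $\lambda=\sum_\omega a_\omega$ and $x=\sum_\omega a_\omega\omega/\lambda$, with $x$ arbitrary if $\lambda=0$.

Conversely, let $w''$ be the wealth after any feasible trade. Since $q'$ maximizes $U(\cdot\,,\nu;q)$,
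$$(1-\lambda)w''(\mu)\le w''(\nu)\le w'(\nu)=(1-\lambda)w'(\mu).\qquad∎$$

*Proof of Lemma 2.3.* Let $\ell_k(\nu)=q_k\cdot(\nu-\mu)-f_k$. Condition (2.2) says that $\ell_k(\nu_k)>\ell_l(\nu_k)$ for $l\ne k$. Let $H$ be the negative entropy on the simplex, or the sum of negative binary entropies on the cube. For $\eta>0$, define
$$R(\nu)=\max_k\Bigl\{\ell_k(\nu)+\eta\bigl[H(\nu)-H(\nu_k)-\nabla H(\nu_k)\cdot(\nu-\nu_k)\bigr]\Bigr\}$$
on $\mathcal M$, and $R=\infty$ elsewhere.

The function $R$ is $\eta H$ plus a maximum of affine functions. It is therefore continuous and strictly convex on $\mathcal M$, so $C=R^*$ is finite and differentiable, with $C^*=R$. For small $\eta$, only the $k$th term attains the maximum near $\nu_k$. Hence
$$p^{-1}(\nu_k)=\partial R(\nu_k)=q_k+V^\perp,\qquad C(q_k)=q_k\cdot\nu_k-\ell_k(\nu_k)=f_k+\mu\cdot q_k.\qquad∎$$

## B PROOF OF LEMMA 4.2

We prove a stronger statement, which survives projection and restriction to subintervals.

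Consider a $\tau$-descent on $[a,a+L]$. A *terminal condition* for it is a pair $(\mathcal N,\Psi)$. Here $\mathcal N$ is a compact convex subset of the unit ball that contains $0$ and every $g(t)$. The function $\Psi:\mathcal N\to\mathbb R$ is concave and upper semi-continuous, and satisfies
$$\Psi(0)\ge0,\qquad\Psi(g(t))\ge g(t)\cdot\gamma(t),\qquad\Psi(y)\ge y\cdot\gamma(a)-L \tag{B.1}$$
for all $t$ and all $y\in\mathcal N$. One can think of $\Psi(y)$ as the least value that $y$ takes on whatever follows the path. Define the closed sets
$$\Gamma(c)=\Bigl\{y\in\mathcal N:\ \Psi(y)\ge\min_ty\cdot\gamma(t)+cL\Bigr\}.$$

**Lemma B.1.** *For a $\tau$-descent in dimension $j\ge1$ with $\tau\le c_j/2$, and any terminal condition,*
$$\operatorname{vol}\Gamma(c_j)\ge c_j\operatorname{vol}\mathcal N.$$

To deduce Lemma 4.2, let $h=\sup_{r,t}g(r)\cdot(\gamma(r)-\gamma(t))\ge0$. The unit ball with $\Psi(y)=\min_ty\cdot\gamma(t)+h$ is a terminal condition. By Lemma B.1, $\Gamma(c_d)$ is non-empty, so $h\ge c_dL$.

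*Proof of Lemma B.1.* Assume the lemma in all dimensions $1\le i<j$. For $j=1$ this assumes nothing. Write $c=c_{j-1}$, so that $c_j=c^{10}$ and $c\le1/100$. By translating $\gamma$ and subtracting the corresponding linear function from $\Psi$, we may take $a=0$ and $\gamma(0)=0$.

Every $y'\in\mathcal N$ satisfies $\Psi(y')-y'\cdot\gamma(t)\ge-2L$ for all $t$. By concavity, for $0<b\le1$,
$$y\in\Gamma(b/2)\quad\Longrightarrow\quad\bigl(1-\tfrac b{10}\bigr)y+\tfrac b{10}\,\mathcal N\subseteq\Gamma(b/4). \tag{B.2}$$
In Parts 1 and 2 we prove the stronger bound
$$\operatorname{vol}\Gamma(c^3)\ge c^3\operatorname{vol}\mathcal N \tag{B.3}$$
in two special cases. Parts 3 and 4 reduce the general case to these.

**Part 1: A single piece.** Suppose that the path has one piece, so $g$ is constant. Then $\Psi(g)\ge g\cdot\gamma(L)\ge(\delta-\tau)L$, and hence $g\in\Gamma(c_0/2)$. By (B.2),
$$\operatorname{vol}\Gamma(c_0/4)\ge(c_0/10)^j\operatorname{vol}\mathcal N.$$
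This implies (B.3), since $c_0/4\ge c^3$ and $(c_0/10)^j\ge c_0^{2j}\ge c^2$.

**Part 2: A domain of small volume.** Suppose that
$$0<\operatorname{vol}\mathcal N\le v:=\frac1{j!}\prod_{i=0}^{j-1}\frac{c_i}4.$$
(For volume zero there is nothing to prove.) Then, for some $i<j$, the set $\mathcal N$ lies within distance $\theta=c_i/4$ of an $i$-dimensional linear subspace. Otherwise we could choose $y_1,\dots,y_j\in\mathcal N$ with each $y_{i+1}$ farther than $c_i/4$ from the span of its predecessors. Together with $0$, they would span a simplex of volume greater than $v$. Moreover $i\ge1$, because $|g|\ge\delta-\tau>c_0/4$.

Let $P$ be the orthogonal projection onto this subspace. For $y\in\mathcal N$ and any $u$, we have $|y\cdot u-Py\cdot Pu|\le\theta|u|$. Thus $(P\gamma,Pg)$ is a $(\tau+\theta)$-descent, and $\tau+\theta\le c_i/2$. It has the terminal condition $(P\mathcal N,\bar\Psi)$, where
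$$\bar\Psi(\bar y)=\theta L+\max\{\Psi(y):\ y\in\mathcal N,\ Py=\bar y\}.$$
By induction, the corresponding set $\bar\Gamma(c_i)$ has $i$-dimensional volume at least $c_i\operatorname{vol}_i(P\mathcal N)$. Over each $\bar y\in\bar\Gamma(c_i)$, a maximizer $y$ lies in $\Gamma(c_i-2\theta)=\Gamma(c_i/2)$.

Choose a fiber $F=\mathcal N\cap P^{-1}(\bar y_0)$ with
$$\operatorname{vol}_{j-i}(F)\operatorname{vol}_i(P\mathcal N)\ge\operatorname{vol}\mathcal N,$$
and put $\lambda=c_i/10$. By (B.2), $\Gamma(c_i/4)$ contains a translate of $\lambda F$ over every point of $(1-\lambda)\bar\Gamma(c_i)+\lambda\bar y_0$. By Fubini's theorem,
$$\operatorname{vol}\Gamma(c_i/4)\ge(1-\lambda)^i\lambda^{j-i}c_i\operatorname{vol}\mathcal N\ge c_i^{3(j-i)}\operatorname{vol}\mathcal N\ge c^3\operatorname{vol}\mathcal N.$$
Here we used $(1-\lambda)^i\ge1/2$ and $j-i\le10^{j-1-i}$. Since $c_i/4\ge c^3$, this proves (B.3).

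**Part 3: Terminal conditions for subintervals.** From now on assume that $\operatorname{vol}\mathcal N>v$. For $y\in\mathcal N$ and $0\le t\le L$, define
$$\Phi_t(y)=\min\Bigl\{\Psi(y)+\tau L,\ \min_{t\le t'\le L}\bigl(y\cdot\gamma(t')+\tau t'\bigr)\Bigr\}.$$
This is concave and upper semi-continuous in $y$, and non-decreasing in $t$. For $t\le u$,
$$\Phi_t(y)=\min\Bigl\{\Phi_u(y),\ \min_{t\le t'\le u}\bigl(y\cdot\gamma(t')+\tau t'\bigr)\Bigr\}. \tag{B.4}$$
The convex function $\varphi_t(y)=y\cdot\gamma(t)+\tau t-\Phi_t(y)$ takes values in $[0,2L]$. By (B.1) and Definition 4.1, it vanishes at $0$ and at $g(t)$. Let
$$\mathcal N_t(\ell)=\{y\in\mathcal N:\ \varphi_t(y)\le\ell\}.$$
For $0<\ell<\ell'$, convexity gives
$$(\ell/\ell')\,\mathcal N_t(\ell')\subseteq\mathcal N_t(\ell)\subseteq\mathcal N_t(\ell').$$
Hence $\operatorname{vol}\mathcal N_t(\ell)$ is continuous in $\ell>0$. Since $\mathcal N_t(2L)=\mathcal N$, we also have, for $t\le L/2$,
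$$\operatorname{vol}\mathcal N_t(L-t)>v':=4^{-j}v=\prod_{i=0}^{j-1}\frac{c_i}{16(i+1)}\ge\prod_{i=0}^{j-1}c_i^2\ge c^3. \tag{B.5}$$

Let $u=t+\ell\le L$. We claim that $(\mathcal N_t(\ell),\ \Phi_u-\tau t)$ is a terminal condition for the restriction of the path to $[t,u]$. For $r\in[t,u)$,
$$\Phi_u(g(r))\ge\Phi_r(g(r))=g(r)\cdot\gamma(r)+\tau r.$$
This gives the second inequality of (B.1). Together with (B.4) and the bound on speed, it also gives $g(r)\in\mathcal N_t(\ell)$. The other two inequalities of (B.1) follow from $\Phi_u\ge\Phi_t$, using $\varphi_t(0)=0$ and $\varphi_t\le\ell$ on $\mathcal N_t(\ell)$.

**Part 4: Summing over subintervals.** Starting at $t=0$, choose consecutive intervals $[t,t+\ell]$ for as long as $t<L/2$. Let $\ell_0$ be the time remaining in the current piece.

- If $\operatorname{vol}\mathcal N_t(\ell_0)\ge v'$, take $\ell=\ell_0$. Part 1 applies to this interval.
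- Otherwise, by continuity and (B.5), take $\ell\in(\ell_0,L-t)$ with $\operatorname{vol}\mathcal N_t(\ell)=v'$. Part 2 applies to this interval.

Each interval reaches or passes the end of a piece, so finitely many of them cover $[0,L/2]$.

For each interval $[t,u]$, (B.3) gives a set of volume at least $c^3v'\ge c^6$ on which
$$\Phi_u(y)-\tau t\ge\min_{t\le t'\le u}y\cdot\gamma(t')+c^3\ell.$$
On this set, (B.4) gives $\Phi_u-\Phi_t\ge(c^3-\tau)\ell\ge c^3\ell/2$. Summing over the intervals,
$$\int_{\mathcal N}(\Phi_L-\Phi_0)\,dy\ge c^9L/4.$$
The integrand lies in $[0,2L]$, by (B.4) and the bound $\Phi_L(y)\le y\cdot\gamma(L)+\tau L$. The unit ball has volume less than $6$ in every dimension. Therefore the set
$$Z=\{y\in\mathcal N:\ \Phi_L(y)-\Phi_0(y)\ge c^9L/48\}$$
has volume at least $c^9/16\ge c_j\operatorname{vol}\mathcal N$.

For $y\in Z$ we have $\Phi_0(y)<\Phi_L(y)$, so (B.4) gives $\Phi_0(y)\ge\min_ty\cdot\gamma(t)$. Hence
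$$\Psi(y)\ge\Phi_L(y)-\tau L\ge\min_ty\cdot\gamma(t)+(c^9/48-\tau)L\ge\min_ty\cdot\gamma(t)+c_jL.$$
Thus $Z\subseteq\Gamma(c_j)$, which completes the induction. ∎
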